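# Stationary Neural Fields: Infinite-Dimensional Embeddings Make Bias-Free ReLU Tangent Kernels Stationary on Every Closed Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier features make the neural tangent kernel (NTK) of a Euclidean neural field stationary, so that each frequency is learned separately and at a known rate. Koestler et al. defined stationarity on manifolds, proved it for eigenfunction embeddings of spheres and closed curves, and observed that it fails on general surfaces. We show that a different embedding restores it. For every smooth closed Riemannian manifold and every bias-free ReLU network, we construct an intrinsic, infinite-dimensional embedding of class $C^{1,1/2}$ whose NTK is exactly a function of the Laplace-Beltrami operator. In dimension at most three and at small length scales, the network has exactly the frequency response of a Euclidean Fourier-feature network whose features have a suitable power-law tail. In particular, its NTK can be a constant plus the Riemannian Matérn-$\frac12$ kernel. On every surface of non-constant curvature, the exponent $\frac12$ is optimal for these kernels. On orientable surfaces of genus at least two, a smooth nondegenerate embedding with any stationary NTK exists if and only if the curvature is constant, and it is never finite-dimensional.

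## 1 Introduction

Neural fields owe much of their accuracy to the embedding that precedes the multilayer perceptron (MLP) [4]. Tancik et al. [2] explained this with the neural tangent kernel [3]. Fourier features turn the NTK into a convolution, so training acts on each frequency separately, and the embedding sets the learning rates.

Koestler et al. [1] carried this idea to manifolds by using eigenfunctions of the Laplace-Beltrami operator (LBO) as features. They call a kernel stationary if it is a function of the LBO, and they prove that their NTK is stationary on spheres and closed curves. The proof relies on the addition theorem for spherical harmonics. Their experiments show that the conclusion fails on a general surface, and they leave the analysis of general manifolds open.

The difficulty is that the MLP applies a nonlinear map to the values of a kernel, whereas stationarity is a condition on its spectrum. Without symmetry, these two structures have no reason to be compatible. We show that they can nevertheless be reconciled exactly. We start from the desired kernel, undo the MLP pointwise, and prove that the result is the Gram kernel of an embedding. This works because the ReLU kernel map, which has a square-root singularity, has an analytic inverse.

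Throughout, manifolds are smooth, closed and connected, and MLPs have ReLU activations, no biases and infinite width. Our main **contributions** are:

- We construct **exactly stationary neural fields on every manifold**, for every depth. The embedding is explicit, intrinsic, infinite-dimensional and of class $C^{1,1/2}$ (Theorem 1).
- In dimension $n\le3$ and at small length scales, we **prescribe the frequency response**. It can be that of any Euclidean network with a critical profile (Sec. 3.1), or that of the Matérn-$\frac12$ kernel plus a constant (Corollary 1).
- We prove that **the exponent $\frac12$ is optimal** for such kernels on every surface of non-constant curvature (Theorem 2).
- We prove **rigidity for smooth embeddings** on orientable surfaces of genus at least two, with no assumption on the frequency response (Theorem 3).

Sec. 3 recalls the NTK and the LBO. Sec. 4 gives the construction and the theorems, and Sec. 5 gives applications. The auxiliary lemmas and the two obstructions are proved in the supplementary material.

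## 2 Related Work

We discuss only the closest work and refer to [5] for a survey of neural fields.

**Neural Tangent Kernels.** The ReLU kernel is computed in [6,7]. Bietti and Bach [8] derive its spectral decay from its expansion at the endpoints, and we use the same kind of expansion. On spheres it has the same function space as the Laplace kernel [9,10]. Simon et al. [11] reverse engineer the NTK: they realize prescribed dot-product kernels by choosing the activation. We keep the activation and choose the embedding, and our target kernels are not dot-product kernels.

**Kernels on Manifolds.** Substituting the geodesic distance into a Euclidean kernel can destroy positive definiteness [12]. Functions of the LBO avoid this, and they include the Riemannian Matérn kernels [13,14]. Manifold random features approximate such kernels by inner products [15]. Here the kernel must be exact after passing through a nonlinear network. The closest result is [1, Thm. 1], and we know of no earlier construction that works on all closed manifolds.

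**Intrinsic Embeddings.** Eigenfunction embeddings are almost isometric at small scales [16,17], and Wang and Zhu [18] perturb them to exactly isometric ones. Our construction is similar in spirit, but it prescribes a kernel at all pairs of points. The contrast between Theorems 1 and 3 resembles that between $C^1$ and smooth isometric embeddings [19], although we do not use convex integration.

## 3 Background

### 3.1 Neural Fields for Euclidean Space

Fix an MLP with $L\ge2$ weight layers. Let $x,x'\in\ell^2$ enclose the angle $\theta_1$. Up to a constant factor, the NTK is $\|x\|\|x'\|\,\kappa(\cos\theta_1)$, where [6,7]

$$
\kappa(\cos\theta_1)=\frac1L\sum_{j=1}^L\cos\theta_j\prod_{l=j}^{L-1}\Big(1-\frac{\theta_l}{\pi}\Big),\qquad
\cos\theta_{l+1}=\cos\theta_l+\frac{\sin\theta_l-\theta_l\cos\theta_l}{\pi}. \tag{1}
$$

The *NTK of a map* $\gamma$ is this kernel evaluated at $\gamma(p),\gamma(q)$.

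**Lemma 1.** *The function $\kappa$ is a power series with non-negative coefficients, $\kappa(1)=1$ and $\kappa'(0)>0$. The function $N(\theta)=\kappa(\cos\theta)$ extends analytically to a neighborhood of $[0,\pi/2]$, with $N'<0$ and*

$$N(\theta)=1-c_1\theta+c_2\theta^2+O(\theta^3),\qquad c_1>0,\quad c_2\ne0 .$$

*Hence $\Phi=\cos\circ N^{-1}$ is analytic near $[\kappa(0),1]$, and*

$$\Phi(1-t)=1-\mu t^2-\nu t^3+O(t^4),\qquad \mu>0,\quad\nu\neq0. \tag{2}$$

Let $\mathcal S$ be the space of smooth functions on $[0,\infty)$ that decay rapidly with all derivatives. For $g\in\mathcal S$, let $\hat g(|\xi|)$ be the Fourier transform of $g(|x|)$ on $\mathbb R^n$. Put $s=(n+3)/2$.

A **profile** is a function $u_0=u_\infty+w\ge0$ with $u_0(0)=1$, where $u_\infty>0$ is a constant, $w\in\mathcal S$, $w'(0)=0$ and $\hat w>0$. The kernel $u_0(|x-y|)$ is the Gram kernel of one constant feature together with Fourier features of density proportional to $\hat w$. The resulting NTK is $\kappa_\infty+f(|x-y|)$, where

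$$\kappa_\infty=\kappa(u_\infty),\qquad f=\kappa(u_0)-\kappa_\infty .$$

Since $\hat w>0$, we have $w''(0)<0$, and $u_0<1$ away from zero. Thus $\arccos u_0$ is smooth on $[0,\infty)$, so $f\in\mathcal S$ and $f'(0)<0$. Expanding $\kappa$ in powers of $w$ shows that $\hat f\ge\kappa'(u_\infty)\hat w>0$.

We call a profile **critical** if

$$\hat w(\tau)\ge c\,(1+\tau^2)^{-s}\quad\text{for some }c>0. \tag{3}$$

Every profile has $w'''(0)\ge0$, and (3) is equivalent to $w'''(0)>0$ (App. B). Gaussian Fourier features are not critical. However, any profile becomes critical when $w$ is replaced by $(1-\varepsilon)w+\varepsilon w(0)(1+\rho)e^{-\rho}$, for arbitrarily small $\varepsilon>0$.

### 3.2 The Laplace-Beltrami Operator

Let $\mathcal M$ be a Riemannian $n$-manifold with geodesic distance $r=r(p,q)$. Its LBO $\Delta\ge0$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots$ and orthonormal eigenfunctions $\phi_i$. Following [1], a kernel is **stationary** if

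$$k(p,q)=\sum_i\hat k(\lambda_i)\,\phi_i(p)\phi_i(q),\qquad\hat k\ge0. \tag{4}$$

We identify kernels with operators on $L^2(\mathcal M)$ and write $E\preceq E'$ if $E'-E$ is positive semidefinite. For $g\in\mathcal S$ and a length scale $0<h\le1$, set

$$T_hg=h^n\,\hat g\big(h\sqrt\Delta\big),\qquad\Psi=(1+\Delta)^{-s}.$$

Thus $T_hg$ has the same frequency response as the Euclidean kernel $g(|x-y|/h)$. The Fourier transform of $e^{-b\rho}$ is $C_n\,b\,(b^2+\tau^2)^{-(n+1)/2}$. Differentiating in $b$ shows that $\Psi$ is a positive multiple of $T_1[(1+\rho)e^{-\rho}]$.

## 4 Stationary Neural Fields

Fix a profile. Our target is the stationary kernel

$$k=\kappa_\infty+T_hf+\eta\Psi,\qquad \eta=\begin{cases}0&n\le3,\\h^3&n\ge4.\end{cases} \tag{5}$$

Undoing the MLP at each pair of points gives

$$a(p)=\sqrt{k(p,p)},\qquad u(p,q)=\Phi\Big(\frac{k(p,q)}{a(p)a(q)}\Big),\qquad G(p,q)=a(p)a(q)u(p,q). \tag{6}$$

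**Definition 1 (Stationary Neural Field).** *Suppose that $G$ is well defined and positive semidefinite, and let $(A_{ij})$ be the matrix of $G^{1/2}$ in the eigenbasis. A **stationary neural field** is the MLP composed with*

$$\gamma:\mathcal M\to\ell^2,\qquad\gamma(p)=\Big(\sum_jA_{ij}\phi_j(p)\Big)_{i\ge0}. \tag{7}$$

Intrinsic neural fields [1] correspond to a finite diagonal matrix $A$. Since $G$ depends only on the metric, an isometry changes (7) only by an orthogonal change of eigenbasis. We call a map $\gamma$ **nondegenerate** if it is $C^1$, vanishes nowhere, and $\gamma/\|\gamma\|$ is an immersion.

### 4.1 Theory

We first describe the kernels that occur in the proof.

**Kernels at Two Scales.** Fix $\iota>0$ smaller than a quarter of the injectivity radius. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,\iota]$ and supported in $[0,2\iota)$. Near the diagonal we write $q=\exp_p(h\rho e)$ with $|e|=1$, so that $\rho=r/h$.

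Let $\mathcal K$ be the space of continuous kernels that are smooth off the diagonal and smooth in $(p,e,\rho)$ up to $\rho=0$. For $E\in\mathcal K$ put

$$\|E\|_{m,h}=\sup_{\rho\le\iota/h,\ |\alpha|\le m}(1+\rho)^m\big|\partial^\alpha_{p,e,\rho}E\big|+h^{-m}\|E\|_{C^m(r\ge\iota/2)} .$$

We write $E=O_h(\varepsilon)$ if $\|E\|_{m,h}\le C_m\varepsilon$ for every $m$, uniformly in $h$. We write $E=O_1(\varepsilon)$ if the same holds for $\|E\|_{m,1}$. Multiplication by a smooth function of $O_1(1)$ and $O_h(1)$ kernels preserves $O_h(\varepsilon)$.

A kernel in $\mathcal K$ is $C^2$ exactly when its second-order Taylor polynomial in $\rho$ is a polynomial in the vector $\rho e$. Its third derivatives are then bounded off the diagonal, so its second derivatives are Lipschitz.

**Lemma 2.** *Let $g\in\mathcal S$ and $Ig(\rho)=\frac12\int_\rho^\infty t\,g(t)\,dt$. Then $T_hg\in\mathcal K$, and*

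$$T_hg=\chi(r)\big[U_0\,g(\rho)+h^2U_1\,Ig(\rho)\big]+O_h(h^4)=\chi(r)g(\rho)+O_h(h^2).$$

*Here $U_0,U_1$ are smooth, $U_0=1+\frac1{12}\mathrm{Ric}(e,e)r^2+O(r^3)$ and $U_1(p,p)=\frac16\mathrm{Scal}(p)$. Moreover, $T_hg-g'(0)\chi(r)\rho$ is $C^2$.*

**Lemma 3.** *If $E\in\mathcal K$ is symmetric and $C^2$, then for all $0<h\le1$,*

$$\pm E\preceq C\,\|E\|_{m,h}\,h^n(1+h^2\Delta)^{-s},$$

*where $C$ and $m$ depend only on $\mathcal M$.*

In particular, Lemma 2 shows that $\Psi\in\mathcal K\cap C^2$.

**Theorem 1.** *Let $\mathcal M$ be a closed manifold, $L\ge2$, and $u_0$ a critical profile. For all sufficiently small $h$, the kernel $G$ is well defined and positive semidefinite. The map (7) is injective, nondegenerate and of class $C^{1,1/2}$. Its NTK is exactly the stationary kernel (5).*

*Proof.* Lemma 2 and $\kappa_\infty+f(0)=1$ give $1/a=1+b$ with $b=O(h^2)$ in $C^\infty(\mathcal M)$. Write the argument of $\Phi$ in (6) as $R=x+y$, where

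$$x=\frac{\kappa_\infty+\eta\Psi}{a(p)a(q)}=\kappa_\infty+O_1(h^2),\qquad y=\frac{T_hf}{a(p)a(q)}=\chi(r)f(\rho)+O_h(h^2).$$

It follows that $R\ge\kappa(0)-O(h^2)$. All eigenvalues of $k$ are positive, so the Cauchy-Schwarz inequality gives $R\le1$, with equality only on the diagonal. By Lemma 1, $u=\Phi(R)$ is therefore a well-defined element of $\mathcal K$. It satisfies $\kappa(u)=R$, and $u<1$ off the diagonal.

*The kink disappears.* Near the diagonal, $k-f'(0)\rho$ is symmetric and $C^2$ by Lemma 2. It has the same diagonal as the symmetric kernel $a(p)a(q)$, so the two agree to first order there. For fixed $h$, this gives $1-R=-f'(0)\rho/a(p)^2+O(\rho^2)$. By (2),

$$u=1-\frac{\mu f'(0)^2}{a(p)^4}\,\rho^2+O(\rho^3). \tag{8}$$

Hence $u$ is $C^2$, although $k$ is only Lipschitz. The kernel $\Phi(x)$ is also $C^2$. We estimate $u-\Phi(x)$ at scale $h$ and $\Phi(x)$ at scale one.

*The near part.* We have $u-\Phi(x)=y\int_0^1\Phi'(x+ty)\,dt$. Replacing $x$ by $\kappa_\infty$ and $y$ by $\chi f$ changes this expression by $O_h(h^2)$. Since $\Phi(\kappa_\infty+f)-\Phi(\kappa_\infty)=w$, Lemma 2 yields

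$$u-\Phi(x)=T_hw+E,\qquad E=O_h(h^2).$$

The kernel $T_hw$ is $C^2$ because $w'(0)=0$, so $E$ is $C^2$. Lemma 3 and (3) give

$$\pm E\preceq Ch^2\,T_hw. \tag{9}$$

*The far part.* Let $D=\Phi'(\kappa_\infty)=1/\kappa'(u_\infty)>0$. Taylor's formula gives

$$\Phi(x)=u_\infty+D\kappa_\infty\big(b(p)+b(q)\big)+D\eta\Psi+O_1(h^4).$$

We complete the square with $\beta=\sqrt{u_\infty}+D\kappa_\infty b/\sqrt{u_\infty}$ and obtain

$$\Phi(x)=\beta(p)\beta(q)+D\eta\Psi+E',\qquad E'=O_1(h^4).$$

The kernel $E'$ is $C^2$, so Lemma 3 at scale one gives $\pm E'\preceq Ch^4\Psi$. Together with (9),

$$u\succeq\beta\otimes\beta+(1-Ch^2)\,T_hw+(D\eta-Ch^4)\,\Psi. \tag{10}$$

If $n\ge4$, then $\eta=h^3$ and every term is non-negative for small $h$. If $n\le3$, then (3) gives

$$h^4\Psi\preceq h^4(1+h^2\Delta)^{-s}\preceq Ch^{4-n}T_hw,$$

so the second term of (10) absorbs the third. In both cases $u\succeq0$, and hence $G\succeq0$.

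*The embedding.* By Mercer's theorem, (7) defines a continuous map with $\langle\gamma(p),\gamma(q)\rangle=G(p,q)$. Its NTK is

$$a(p)a(q)\,\kappa(u)=a(p)a(q)\,R=k.$$

A feature map of a $C^2$ kernel is $C^1$, and in local coordinates $\langle\partial_i\gamma(p),\partial_i\gamma(q)\rangle=G_i(p,q)$ with $G_i=\partial_{p_i}\partial_{q_i}G$ [20, Lem. 4.34]. Since $G_i$ is Lipschitz,

$$\|\partial_i\gamma(p)-\partial_i\gamma(q)\|^2=G_i(p,p)+G_i(q,q)-2G_i(p,q)=O(r).$$

Thus $\gamma\in C^{1,1/2}$. The map $\gamma/\|\gamma\|$ has Gram kernel $u$. It is an immersion by (8), and it is injective because $u<1$ off the diagonal. ∎

For surfaces, the proof shows that $u-\beta\otimes\beta$ lies between $(1-Ch^2)T_hw$ and $(1+Ch^2)T_hw$. In this sense (7) is a small correction of an eigenfunction embedding with squared weights $h^2\hat w(h\sqrt{\lambda_i})$ and one constant feature.

### 4.2 Limits on Smoothness

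The next theorem shows that neither the exponent $\frac12$ nor condition (3) is an artifact of the proof. We write $K$ for the Gauss curvature.

**Theorem 2.** *Let $\mathcal M$ be a closed surface and $L\ge2$.*

*(a) Suppose that $K$ is not constant. Let $f\in\mathcal S$ with $\hat f>0$, and let $C_0>0$. For all sufficiently small $h$, no map $\gamma:\mathcal M\to\ell^2$ of class $C^{1,\alpha}$ with $\alpha>\frac12$ has NTK $C+T_hf$ with $0\le C\le C_0$.*

*(b) Suppose that $K$ takes both signs, and let $f$ come from a profile that is not critical. For all sufficiently small $h$, no map $\gamma:\mathcal M\to\ell^2$ has NTK $\kappa_\infty+T_hf$.*

By Theorems 1 and 2(b), the kernel $\kappa_\infty+T_hf$ of a profile can be realized on every closed surface at small scales if and only if the profile is critical.

Theorem 2 concerns rescalings of a fixed frequency response, while (4) allows an arbitrary $\hat k$. The last theorem covers all of these.

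**Theorem 3.** *Let $\mathcal M$ be a closed orientable surface of genus at least two, and let $L\ge2$. A nondegenerate $C^\infty$ map $\gamma:\mathcal M\to\ell^2$ with stationary NTK exists if and only if $K$ is constant. The image of such a map never lies in a finite-dimensional subspace.*

In particular, on these surfaces no nondegenerate embedding by finitely many eigenfunctions or Fourier features is stationary.

## 5 Applications

### 5.1 Training Dynamics

Consider kernel gradient flow for the squared $L^2(\mathcal M)$ loss, which describes training at infinite width [3]. The residual satisfies $\partial_tz=-kz$. For $n\le3$ and $i\ge1$, Theorem 1 gives

$$\langle z(t),\phi_i\rangle=\exp\!\big(-t\,h^n\hat f(h\sqrt{\lambda_i})\big)\,\langle z(0),\phi_i\rangle .$$

No error passes from one eigenfunction to another. The rate is the one at which the Euclidean network learns a plane wave of frequency $\sqrt{\lambda_i}$.

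### 5.2 Matérn Kernels

**Corollary 1.** *Let $n\le3$ and $L\ge2$, and let $\delta>0$ be sufficiently small in terms of $n$ and $L$. On every closed $n$-manifold and for all sufficiently small $h$, there is a stationary neural field with NTK*

$$1-\delta+\delta\,C_nh^n\sum_i(1+h^2\lambda_i)^{-(n+1)/2}\phi_i(p)\phi_i(q).$$

*Proof.* Let $u_0=\Phi(1-\delta+\delta e^{-\rho})$, so that $\kappa_\infty=1-\delta$ and $f=\delta e^{-\rho}$. By (2),

$$w=\mu\delta^2(2e^{-\rho}-e^{-2\rho})+\delta^3w_\delta,$$

where $w_\delta$ is bounded in $\mathcal S$ and $w_\delta'(0)=0$. The Fourier transform of $2e^{-\rho}-e^{-2\rho}$ is

$$2C_n\big[(1+\tau^2)^{-(n+1)/2}-(4+\tau^2)^{-(n+1)/2}\big]\ge c\,(1+\tau^2)^{-s}.$$

Estimate (11) below gives $|\hat w_\delta|\le C(1+\tau^2)^{-s}$. Hence $u_0$ is a critical profile for small $\delta$, and Theorem 1 applies. ∎

For every training set, NTK regression with this field therefore gives the posterior mean of a Gaussian process whose covariance is a constant plus the Matérn-$\frac12$ kernel of [14].

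### 5.3 Finitely Many Eigenfunctions

**Corollary 2.** *Fix $h$ as in Theorem 1. There are $d\times d$ matrices $B_d$ such that the NTK of $B_d(\phi_0,\dots,\phi_{d-1})^\top$ differs from (5) by $O(d^{-3/(2n)})$, uniformly on $\mathcal M\times\mathcal M$.*

*Proof.* Let $\gamma_d(p)=\sum_{j<d}\phi_j(p)\,G^{1/2}\phi_j$. It has the same Gram kernel as the stated map if $B_d$ is the square root of the leading $d\times d$ block of $G$. Lemma 3 at scale one gives $G\preceq C\Psi$. By Weyl's law and the bound $\sum_{\lambda_j\le\lambda}\phi_j(p)^2\le C(1+\lambda)^{n/2}$,

$$\|\gamma(p)-\gamma_d(p)\|^2\le C\sum_{j\ge d}(1+\lambda_j)^{-s}\phi_j(p)^2\le Cd^{-3/n}.$$

By Lemma 1, the NTK is Lipschitz in its inputs near $\gamma(\mathcal M)\times\gamma(\mathcal M)$. ∎

One fixed matrix thus brings the architecture of [1] arbitrarily close to stationarity at a fixed length scale.

## 6 Conclusion

**Discussion.** Our results concern bias-free ReLU networks of infinite width, and the exact construction uses infinitely many features and a small length scale. For $n\ge4$ the kernel is exactly stationary, but it contains the additional term $h^3\Psi$. The exponent $\frac12$ is proved optimal only for the kernels of Theorem 2. We do not know whether an irregular $\hat k$ permits some regularity between $C^{1,1/2}$ and $C^\infty$, or whether smoothness also forces constant curvature in genus zero and one.

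**Conclusion.** Exact stationarity requires no symmetry of the manifold. An intrinsic correction of the embedding achieves it on every closed manifold, and on surfaces it carries over the Euclidean learning rates of critical profiles unchanged. Curvature instead limits how smooth that embedding can be.

# Supplementary Material

We prove Lemma 1 in App. A, Lemmas 2 and 3 in App. B, Theorem 2 in App. C, and Theorem 3 in App. D.

## A Neural Tangent Kernel

*Proof of Lemma 1.* As a function of $u=\cos\theta_l$, the factor $1-\theta_l/\pi=\frac12+\frac1\pi\arcsin u$ has non-negative Taylor coefficients. So does $\cos\theta_{l+1}$, which is its antiderivative with value $1/\pi$ at zero. The same then holds for $\kappa$, and the term $j=1$ in (1) gives $\kappa'(0)>0$. Consequently $N'<0$ on $(0,\pi/2]$.

The recursion gives

$$2\sin(\theta_{l+1}/2)=\theta_l\Big(1-\frac{2\theta_l}{3\pi}+\dots\Big)^{1/2}.$$

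Thus $\theta_{l+1}$ is analytic in $\theta_l$ at zero, as it is on $(0,\pi)$, and $\theta_l=\theta_1-\frac{l-1}{3\pi}\theta_1^2+O(\theta_1^3)$. Substitution into (1) gives $c_1=\frac{L-1}{2\pi}$ and $c_2\in-\frac12+\pi^{-2}\mathbb Q$. Since $\pi^2$ is irrational, $c_2\neq0$. Inverting the series yields (2) with $\mu=1/(2c_1^2)$ and $\nu=c_2/c_1^4$. ∎

## B Kernel Estimates

### B.1 Functions of the LBO

*Proof of Lemma 2.* We use the Hadamard parametrix in the following form [21, Chs. 2–3]. For every $m$ there is a $J$ such that, for $|t|\le2\iota$,

$$\cos(t\sqrt\Delta)(p,q)=\sum_{j\le J}U_j(p,q)\,W_j(t,r)+R_J(t,p,q),\qquad\|R_J(t,\cdot,\cdot)\|_{C^m}=O(|t|^m).$$

Here $W_j(t,|x|)$ is the distribution on $\mathbb R^n$, supported in $|x|\le|t|$, whose Fourier transform is $(-\partial_\lambda)^j\cos(t\sqrt\lambda)$ at $\lambda=|\xi|^2$. The $U_j$ are the smooth heat kernel coefficients, and $U_0,U_1$ have the stated values.

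Replace $g$ by $\tilde g(\rho)=\chi(h\rho)g(\rho)$. The difference is $O(h^\infty)$ in the Schwartz space of $\mathbb R^n$. By Weyl's law and Sobolev embedding, it changes $T_hg$ by $O(h^\infty)$ in $C^\infty(\mathcal M\times\mathcal M)$. Moreover,

$$T_h\tilde g=h^n\int_{\mathbb R^n}\tilde g(|x|)\cos\big(hx_1\sqrt\Delta\big)\,dx .$$

Since $\nabla(Ig)=-xg/2$, the operator $I$ corresponds to $-\partial_\lambda$ on the Fourier side. Inserting the parametrix gives

$$T_h\tilde g=\sum_{j\le J}h^{2j}U_j\,(I^j\tilde g)(\rho)+O_{C^m}(h^m).$$

The functions $I^j\tilde g$ equal $I^jg$ up to $O(h^\infty)$ in $\mathcal S$. Since $m$ is arbitrary and $U_0-1=O(h^2\rho^2)$, both expansions follow.

Finally, $g-g'(0)\rho$ and all $I^j\tilde g$ with $j\ge1$ have vanishing derivative at zero, so they define $C^2$ kernels near the diagonal. So does $(U_0-1)\rho$. This proves the last claim. ∎

### B.2 Operator Bounds

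We need a standard Fourier estimate. Let $F$ be smooth on $\mathbb R^n\setminus\{0\}$ and rapidly decreasing with all derivatives. Suppose that near zero it is a smooth function plus a remainder whose derivatives of each order $l$ are $O(|z|^{j-l})$. Then

$$|\partial_\xi^\alpha\hat F(\xi)|\le C_\alpha(1+|\xi|)^{-n-j-|\alpha|}. \tag{11}$$

Indeed, the dyadic piece of the remainder at $|z|\sim2^{-i}$ contributes $O\big(2^{-i(n+j+|\alpha|)}(1+2^{-i}|\xi|)^{-m}\big)$ for every $m$, and we sum over $i\ge0$.

For a profile, apply (11) with $j=5$ to $w-\frac12w'''(0)(1+\rho)e^{-\rho}$. This gives

$$\hat w(\tau)=c\,w'''(0)(1+\tau^2)^{-s}+O(\tau^{-n-5}),\qquad c>0.$$

Since $\hat w>0$, we have $w'''(0)\ge0$, and (3) holds exactly when $w'''(0)>0$.

*Proof of Lemma 3.* Use a partition of unity. The part of $E$ at a fixed distance from the diagonal is smooth. Each of its $C^l$ norms is at most $Ch^n\|E\|_{m,h}$ for large $m$. It therefore satisfies the bound, because $(1+\Delta)^{-s}\preceq(1+h^2\Delta)^{-s}$.

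In a chart, write each remaining part, including the volume density, as $F(x,(x-y)/h)$. The geodesic polar coordinates are smooth functions of $x$ and of the polar coordinates of $z=(x-y)/h$. Their derivatives are $O(1+|z|)$ uniformly in $h$, and $\rho\asymp|z|$. Because $E$ is $C^2$, the function $F(x,\cdot)$ and all its $x$-derivatives satisfy the hypothesis of (11) with $j=3$.

The operator is thus $h^n$ times a semiclassical pseudodifferential operator of order $-n-3=-2s$. Such an operator maps $H_h^{-s}$ to $H_h^s$, with norm bounded by finitely many symbol seminorms, uniformly in $h$ [22, Ch. 14]. Since $\|\varphi\|^2_{H_h^{-s}}\asymp\langle(1+h^2\Delta)^{-s}\varphi,\varphi\rangle$, the claim follows. ∎

## C Optimality of the Exponent

*Proof of Theorem 2.* Suppose that $\gamma$ has NTK $k=C+T_hf$. Put $a=\|\gamma\|=\sqrt{k(p,p)}$ and $\bar\gamma=\gamma/a$. Let $u$ be the Gram kernel of $\bar\gamma$, so that $\kappa(u)=R=k/(a(p)a(q))$. Lemma 1 gives $1-\kappa(u)\ge\kappa'(0)(1-u)$ on $[-1,1]$. Near the diagonal, $u$ is therefore close to one and equals $\Phi(R)$.

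Let $p,q$ lie on a fixed unit-speed geodesic $c$, with midpoint $x$. Put $A=-f'(0)$ and $B=-f''(0)/2$. In Lemma 2 we have $If(\rho)=If(0)-\frac14f(0)\rho^2+O(\rho^3)$ and $If(0)=\hat f(0)/(4\pi)$. The two contributions $\pm\frac1{12}h^2Kf(0)$ to the coefficient of $\rho^2$ cancel, so

$$a^2=C+f(0)+\frac{\hat f(0)}{12\pi}h^2K+O(h^4), \tag{12}$$

$$k=a(x)^2-A\rho-\big(B+O(h^4)\big)\rho^2+O(\rho^3).$$

Also $a(p)a(q)=a(x)^2+O(h^4)\rho^2$, because the derivatives of $a$ are $O(h^2)$. By (2),

$$u=1-\mu A^2a(x)^{-4}\rho^2+u_3(x)\rho^3+O(\rho^4),\qquad u_3=-\frac{2\mu AB}{a^4}-\frac{\nu A^3}{a^6}+O(h^4). \tag{13}$$

Take the second difference of $u$ with step $\varepsilon$ in both variables. The first two terms of (13) are smooth in $(p,q)$ and contribute $O(\varepsilon^4)$. For fixed $h$, we obtain

$$\big\|\bar\gamma(c(-\varepsilon))-2\bar\gamma(c(0))+\bar\gamma(c(\varepsilon))\big\|^2=8\,u_3(c(0))\,(\varepsilon/h)^3+O(\varepsilon^4). \tag{14}$$

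(a) If $A=0$, then $1-u=O(r^4)$, so $\bar\gamma$ is constant and $k$ has rank one. This contradicts $\hat f>0$. Hence $A\neq0$.

If $\gamma\in C^{1,\alpha}$ with $\alpha>\frac12$, the left side of (14) is $o(\varepsilon^3)$, so $u_3\equiv0$. Since $a$ is bounded, (13) gives

$$2\mu B\,a^2=-\nu A^2+O(h^4).$$

For small $h$, this forces $B\ne0$ and makes $a^2$ constant up to $O(h^4)$. That contradicts (12), because $K$ is not constant.

(b) Here $C+f(0)=1$ and $A>0$. Expanding $u_0=\Phi(\kappa_\infty+f)$ gives $-2\mu AB-\nu A^3=w'''(0)/6=0$. By (12) and (13),

$$u_3=\nu A^3(a^{-4}-a^{-6})+O(h^4)=\frac{\nu A^3\hat f(0)}{12\pi}\,h^2K+O(h^4).$$

At a point where $\nu K<0$, this is negative for small $h$, which contradicts (14). ∎

## D Rigidity of Smooth Embeddings

### D.1 Expansions Along the Diagonal

Let $\mathcal M$ be as in Theorem 3. Near the diagonal write $p=\exp_x(-v/2)$ and $q=\exp_x(v/2)$. Then $r=|v|$, and symmetric kernels are even in $v$. Let $X$ be the generator of the geodesic flow on $T\mathcal M$. A prime denotes application of $X$, so that $K'=dK(v)$.

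Stationary kernels are annihilated by $\square=\Delta_q-\Delta_p$. We need three formulas for this operator. If $P(x,v)$ is smooth for $v\ne0$ and homogeneous of degree $j$, then

$$\square P=-2\,\nabla\!\cdot\partial_vP+O(r^j). \tag{15}$$

This is exact in flat space, and in normal coordinates at $x$ the metric is flat up to $O(r^2)$.

Next, the Jacobi equation gives $-\Delta_qr=\frac1r-\frac13Kr-\frac1{12}rK'+O(r^3)$. The formula for $-\Delta_pr$ follows by reversing $v$. Hence

$$\square r=\tfrac16rK'+O(r^3),\qquad\square r^2=\tfrac13r^2K'+O(r^4). \tag{16}$$

Finally, for smooth $H$ the product rule gives

$$\square(r^2H)=H\,\square r^2-4H'+r^2\,\square H. \tag{17}$$

The first part of the next lemma is classical [23]. The other parts rest on the standard fact that the symbol of an operator commuting with $\Delta$ is constant along geodesics. All polynomials below are homogeneous in $v$, with coefficients smooth in $x$.

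**Lemma 4.**

*(i) If $P$ has positive degree and $r^2$ divides $P'$, then $r^2$ divides $P$.*

*(ii) If $Q$ is a positive definite quadratic form and $\nabla\!\cdot\partial_v\sqrt Q=0$, then $Q$ is a constant multiple of $r^2$.*

*(iii) If $P$ has degree $2j$ and $\nabla\!\cdot\partial_v(P/r)=0$, then $P$ is a constant multiple of $r^{2j}$.*

*Proof.* (i) In isothermal coordinates, write $P$ as a polynomial of degree $l$ in the momenta $p_z,p_{\bar z}$. The hypothesis says that the coefficient of $p_z^l$ is holomorphic. It is a section of the $l$-th power of the tangent bundle, which has negative degree, so it vanishes. This proves (i). By induction, a polynomial of even degree with $P'=0$ is a constant times a power of $r^2$.

For (ii) and (iii), take the Fourier transform in $v$ and restrict it to $\xi\neq0$. This turns $\nabla\!\cdot\partial_v$ into a multiple of $X$.

(ii) The transform of $\sqrt Q$ is a nonzero multiple of $S^{-3/2}$, where $S=(\det Q)^{1/3}Q^{-1}(\xi,\xi)$. Thus $S'=0$, so $S$ is a constant multiple of $|\xi|^2$. This gives the claim for $Q$.

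(iii) The transform of $P/r$ is $\tilde P/|\xi|^{4j+1}$, with $\tilde P$ a polynomial of degree $2j$. The linear map $P\mapsto\tilde P$ commutes with rotations. It is injective, because a nonzero $P/r$ is not a polynomial. Since $\tilde P'=0$, the claim follows. ∎

### D.2 Proof of Theorem 3

*Existence.* Suppose that $K$ is constant. Let $\gamma(p)=\psi(r(p,\cdot))\in L^2(\mathcal M)$, where $\psi$ is a smooth radial bump of small support and unit $L^2$ norm. This map is smooth and nondegenerate. Its NTK is $\kappa(0)$ plus a function of $r$ supported below the injectivity radius. In constant curvature, such a kernel acts on each eigenspace by a scalar [24]. The scalars are non-negative because every NTK is positive semidefinite. So the NTK is stationary.

*Splitting the kernel.* Conversely, let $\gamma$ be smooth and nondegenerate with stationary NTK $k$. Put $a=\|\gamma\|$ and $m=a(p)a(q)$, and let $\theta$ be the angle between $\gamma(p)$ and $\gamma(q)$. Near the diagonal, $\theta^2$ is smooth and its quadratic term is positive definite.

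Splitting $N$ into its even and odd parts gives

$$k=E-\sqrt\sigma,\qquad E=m\,(1+c_2\theta^2+\dots),\qquad\sigma=m^2(c_1^2\theta^2+\dots),$$

with $E$ and $\sigma$ smooth and symmetric. Eliminating $\theta^2$ yields constants $\alpha_1=c_2/c_1^2\ne0$ and $\alpha_2$ such that

$$E=m+\alpha_1\frac{\sigma}{m}+\alpha_2\frac{\sigma^2}{m^3}+O(r^6). \tag{18}$$

Off the diagonal, $\square k=0$ reads

$$4\sigma^{3/2}\,\square E=2\sigma\,\square\sigma-|\nabla_p\sigma|^2+|\nabla_q\sigma|^2 .$$

The right side is smooth. If $\square E$ had a nonzero leading Taylor term of degree $l$ at some $x$, the left side would have a leading term of degree $l+3$ and parity $(-1)^l$. No polynomial has these properties. Hence both $\square E$ and $\square\sqrt\sigma$ vanish to infinite order on the diagonal.

*The odd part.* Write $\sigma=\sigma_2+\sigma_4+O(r^6)$. By (15) and Lemma 4(ii), $\sigma_2$ is a constant multiple of $r^2$. We rescale $\gamma$ so that $\sigma_2=r^2$. Then $\sqrt\sigma=r+\sigma_4/(2r)+O(r^5)$.

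By (15) and (16), $\square(r+\frac1{36}Kr^3)=O(r^3)$. Therefore $\nabla\!\cdot\partial_v$ annihilates $\sigma_4/(2r)-\frac1{36}Kr^3$. Lemma 4(iii) gives a constant $c$ with

$$\sigma=r^2+\big(\tfrac1{18}K+c\big)r^4+O(r^6). \tag{19}$$

*The norm is constant.* Let $V=-\Delta a/a$, so that $\square m=m\,(V(p)-V(q))$. Insert (19) into (18), apply (16) and (17), and divide by $m$. Through degree three in $v$, the equation $\square E=0$ gives

$$V(p)-V(q)\equiv2\alpha_1\,(m^{-2})'\pmod{r^2}.$$

With $b=a^{-2}$, Taylor expansion along the geodesic gives

$$V(p)-V(q)=-V'-\tfrac1{24}V'''+O(r^5),\qquad m^{-2}=b^2+\tfrac14(bb''-b'^2)+O(r^4).$$

The terms of degree one show that $V+2\alpha_1b^2$ is constant. The terms of degree three then show that $r^2$ divides $P'$, where

$$P=\tfrac1{24}(b^2)''-\tfrac14(bb''-b'^2)=\tfrac16\,b^3\,(a^2)''.$$

By Lemma 4(i), $r^2$ divides $(a^2)''$. A second application shows that $r^2$ divides the linear form $(a^2)'$. Hence $a$ is constant.

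*The curvature is constant.* Now $m$ is constant, and (18) gives $\square\sigma=O(r^4)$. On the other hand, (15), (16) and (19) give

$$\square\sigma=\big(\tfrac13-\tfrac49\big)r^2K'+O(r^4).$$

Thus $K'=0$.

*The dimension is infinite.* In constant curvature, $\square$ annihilates every function of $r$ near the diagonal. Suppose that $\sigma$ agrees with a polynomial $\Pi(r^2)$ below degree $2j$, and let $P$ be the term of degree $2j$ in the difference. Then $\sqrt\sigma-\sqrt{\Pi(r^2)}$ has leading term $P/(2r)$. By (15) and Lemma 4(iii), $P$ is a constant multiple of $r^{2j}$. By induction, the Taylor series of $\sigma$ is a power series in $r^2$ with constant coefficients. The same then holds for $\langle\gamma(p),\gamma(q)\rangle$.

For $v\in T_x\mathcal M$ put $D_j(v)=\partial_t^j\gamma(\exp_xtv)|_{t=0}$, so that $D_j'=D_{j+1}$. Let $Z_j(x)$ be the $j$-th Fourier coefficient of $D_j$ on the unit circle. For unit vectors $v,\tilde v$, the product $\langle D_j(v),D_l(\tilde v)\rangle$ depends only on the angle between them. The vectors $Z_j(x)$ are therefore mutually orthogonal, and their norms do not depend on $x$.

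If $Z_{j+1}=0$, then $r^2$ divides every coordinate of $D_j'$, and Lemma 4(i) gives $Z_j=0$. Since $\gamma$ is an immersion, $Z_1\neq0$. Hence all $Z_j$ with $j\ge1$ are nonzero, and $\gamma(\mathcal M)$ spans an infinite-dimensional space. ∎
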